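\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Riesz Regression in General Position:\\ Efficient Inference for Almost Every Deformation\\ of a H\"older Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds show that root-$n$ estimation of a treatment effect can be impossible when the regression and the Riesz representer are both rough. We determine how rare the difficult cases are. Let the regression be $g(\Phi(x,u))$, where $g$ is H\"older of any order $s>0$ and $\Phi$ is infinitely differentiable with surjective derivative in $u\in\R^q$. The regressors have any law on the unit cube that does not depend on $u$. Consider a mean square continuous functional given by a bounded signed kernel and having a bounded Riesz representer, such as the average treatment effect under overlap. One penalized Riesz regression, which uses no knowledge of $g$, $s$ or $\Phi$, gives an asymptotically normal and efficient estimator at every $u$ outside a set of Hausdorff dimension at most $\max(q-2s,0)$. No smoothness, sparsity or convergence rate is assumed for the representer. For the average treatment effect under shifts, with $s<q/2$, no estimator improves this dimension. For a known random family of regressions that satisfies a Bessel inequality, we also bound the average mean square error by a constant over $n$ whenever the coefficients satisfy $\sum_j\beta_j^2\log(ej)<\infty$. The logarithm cannot be replaced by any sequence of smaller order. The guarantees are pointwise or on average in $u$, and the estimator that adapts to $\Phi$ is not computationally practical.
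\end{abstract}

\section{Introduction}

Treatment effects and policy effects are linear functionals of a regression $\gamma_0$. Each has a Riesz representer $\alpha_0$. Chernozhukov, Newey, Quintas-Mart\'inez and Syrgkanis (2021) showed that $\alpha_0$ can be learned over any function class by minimizing a loss built from the functional alone, and called this Riesz regression. Their debiased estimator is efficient when the errors in $\hat\gamma$ and $\hat\alpha$ have a product of smaller order than $n^{-1/2}$.

Conditions of this kind are demanding when there are many regressors, and in the worst case some such condition is necessary. For the average treatment effect with $t$ covariates, root-$n$ estimation requires the H\"older exponents of the regression and the propensity score to sum to at least $t/2$ (Robins et al., 2009). The proof gives the two functions the same fine oscillations in the same places. This leaves open whether the difficulty comes from roughness or from alignment. If a rough regression is moved slightly relative to the propensity score, does the problem stay hard?

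Our first result is that it almost never does. Consider any smooth family of deformations $\gamma_u(x)=g(\Phi(x,u))$, $u\in\R^q$, in which $u$ can move the argument of $g$ in every direction. Shifts $g(x+u)$ are the simplest example. Let $g$ be H\"older of order $s$, with $s>0$ as small as one likes, and hold the law of the regressors fixed. Under boundedness and mean square continuity of the functional, and boundedness of $\alpha_0$, Theorem~\ref{thm:main} gives one estimator that is efficient for all $u$ outside a set of Hausdorff dimension at most $\max(q-2s,0)$. The estimator does not depend on $g$, $s$, $q$ or $\Phi$, and the number of regressors does not enter the bound. Confounding is not assumed away: the bias of an unadjusted comparison is continuous in $u$, so a small deformation hardly changes it.

The second result is a finite sample bound for a known family. Theorem~\ref{thm:finite} bounds the mean square error, averaged over $u$, by a multiple of $n^{-1}\{1+\sum_j\beta_j^2\log(ej)\}$, where $\beta_j$ are the coefficients of the regression. It needs only a second moment of $\alpha_0$. It covers dense high dimensional linear models with random signs, and forests of depth $k$ in $p$ binary covariates with random coding, where the error is of order $\sqrt{k\log(p+1)/n}$.

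The third result is that both statements are sharp among all estimators. For the average treatment effect under shifts, $\log j$ cannot be replaced by a sequence of smaller order (Theorem~\ref{thm:log}). When $s<q/2$, every estimator fails to be root-$n$ consistent on a set of shifts of dimension at least $q-2s$, for some regression and propensity score (Theorem~\ref{thm:dim}). So the familiar threshold $s=q/2$ is the point at which an exceptional set, which has measure zero for every $s>0$, shrinks to dimension zero.

The upper bounds use the fact that a Riesz regression for these functionals never looks at the outcome. One set of weights therefore serves all $u$, and the bias, as a function of $u$, is a linear operator applied to $g$. A trace norm penalty in the Riesz regression controls the norm of this operator. Matrix concentration shows that the price is logarithmic in the number of basis functions for $g$.

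The closest positive results are those of Hirshberg and Wager (2021), who obtain efficiency with no rate for $\alpha_0$ when the regression error lies in a Donsker class. For H\"older functions of $t$ covariates this means $s>t/2$. Our weights have their minimax linear form, which Kallus (2020) also studied, and we borrow their comparison with the oracle weights. The difference is that our regressions lie far outside the class being balanced. Gu et al.\ (2026) allow a general learner and an unrestricted $\alpha_0$, and show that the approximation error of the regression then enters at first order. Higher order influence functions (Robins et al., 2008) gain from smoothness of $\alpha_0$. Balakrishnan et al.\ (2023), Jin and Syrgkanis (2025) and Gu (2026) give worst case limits for black box learners. Chernozhukov and Shi (2026) stress that the remaining bias comes from aligned errors, and correct it along learned directions.

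We also draw on ideas from elsewhere. The role of dependence between the propensity score and the regression is central to Robins and Ritov (1997) and Ritov et al.\ (2014). When the law of the regression is known, average risk is the subject of kriging; here $g$ is unknown and fixed. Random group actions express independence of causal mechanisms in Besserve et al.\ (2018), and related notions of genericity appear in Spielman and Teng (2004) and Cand\`es and Plan (2009). Logarithmically many random points average most translates of any function on a finite group, by the theorem of Alon and Roichman (1994), which Landau and Russell (2004) proved by matrix concentration. Our bias bound adapts that mechanism to an unknown sampling law. The passage from Sobolev bounds to exceptional sets goes back to Beurling (1940). The lower bounds build on the correlated perturbations of Robins et al.\ (2009) and the use of many scales in Ritov and Bickel (1990).

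Section~\ref{sec:linear} describes the parameters, the estimator and the finite sample bound. Section~\ref{sec:smooth} gives large sample inference for unknown smooth deformations. Section~\ref{sec:lower} gives the lower bounds. Proofs are in the Appendix.

\section{Average Linear Effects for a Family of Regressions}\label{sec:linear}

\subsection{Parameters of Interest}

The data are i.i.d.\ copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, with $X\in\mathcal X$. We write $\En$ for the sample average, $\|\cdot\|_n$ for the empirical $L^2$ norm, and $\|f\|^2=\E[f(X)^2]$. For an operator, $\|\cdot\|$ is the operator norm, and for a vector $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{as:m}
For a known signed kernel $\kappa$, $m(x,f)=\int f(x')\,\kappa(x,dx')$. The total variation $M(x)$ of $\kappa(x,\cdot)$ is finite and has $\E[M(X)^2]<\infty$. There is $\alpha_0$ with $\|\alpha_0\|<\infty$ and $\E[m(X,f)]=\E[\alpha_0(X)f(X)]$ for all bounded measurable $f$.
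\end{assumption}

\begin{example}[Average Treatment Effect]\label{ex:ate}
Let $X=(D,Z)$ with $D$ binary, and $m(X,f)=f(1,Z)-f(0,Z)$. Then $M=2$ and $\alpha_0=D/\pi_0(Z)-(1-D)/\{1-\pi_0(Z)\}$, where $\pi_0$ is the propensity score.
\end{example}

\begin{example}[Average Policy Effect]\label{ex:policy}
Let $m(X,f)=\int f\,d(G_1-G_0)$ for known distributions $G_0,G_1$. Then $M\le2$ and $\alpha_0$ is the density of $G_1-G_0$ with respect to the law of $X$.
\end{example}

We place the regression in a family $\{\gamma_u:u\in U\}$ of bounded functions, jointly measurable in $(x,u)$. For each $u$, let $P_u$ be a law of $(X,Y)$, measurable in $u$, with
\[
\E_u[Y\mid X]=\gamma_u(X),\qquad \operatorname{Var}_u(Y\mid X)\le\sigma^2 .
\]
\emph{The law of $X$, and hence $\alpha_0$, is the same for all $u$.} The whole sample comes from one $P_u$ with $u$ unknown. The parameter of interest is
\[
\theta_u=\E[m(X,\gamma_u)].
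\]
The family may be chosen with knowledge of the law of $X$. In particular it may pass through a least favorable case.

\subsection{Estimation}

Let $\F=-\F$ be a class of measurable functions bounded by one. For $\alpha$ in its linear span, let $\|\alpha\|_\F$ be the infimum of $\sum_k|a_k|$ over representations $\alpha=\sum_ka_kf_k$ with $f_k\in\F$. The penalized Riesz regression loss is
\begin{equation}\label{eq:riesz}
Q(\alpha)=\En[\alpha(X)^2-2m(X,\alpha)]+\lambda\|\alpha\|_\F^2 .
\end{equation}
Only its fitted values are needed, and we define them through the dual problem. For weights $\omega\in\R^n$ and a finite signed measure $\iota$, put
\[
\iota_\omega(f)=\frac1n\sum_{i=1}^n\{m(X_i,f)-\omega_if(X_i)\},\qquad N(\iota)=\sup_{f\in\F}|\iota(f)| .
\]
We call the signed measure $\iota_\omega$ the imbalance. The estimator is
\begin{equation}\label{eq:est}
\hat\omega=\arg\min_{\omega\in\R^n}\big\{\|\omega\|_n^2+N(\iota_\omega)^2/\lambda\big\},\qquad
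\hat\theta=\frac1n\sum_{i=1}^n\hat\omega_iY_i .
\end{equation}
The following standard duality shows that $\hat\omega_i=\hat\alpha(X_i)$ for any minimizer $\hat\alpha$ of \eqref{eq:riesz}.

\begin{lemma}\label{lem:dual}
For all $\alpha$ in the span of $\F$, $\|\alpha-\hat\omega\|_n^2\le Q(\alpha)-\inf Q$.
\end{lemma}

With $\hat\iota=\iota_{\hat\omega}$, the estimation error is
\begin{equation}\label{eq:error}
\hat\theta-\theta_u=\En[\hat\omega\{Y-\gamma_u(X)\}]+\{\En[m(X,\gamma_u)]-\theta_u\}-\hat\iota(\gamma_u).
\end{equation}
The last term is the bias. The law of $\hat\iota$ does not depend on $u$.

\subsection{Finite Sample Mean Square Error Bounds}

Let $\nu$ be a probability measure on $U$, and let $\phi_1,\phi_2,\ldots$ be known bounded measurable functions on $\mathcal X\times U$.

\begin{assumption}\label{as:bessel}
(i) For every $x$ and every finitely supported $b$, $\int\{\sum_jb_j\phi_j(x,u)\}^2\nu(du)\le|b|^2$. (ii) There are unknown coefficients $\beta_j$ such that, for every $x$, $\gamma_u(x)=\sum_j\beta_j\phi_j(x,u)$ in $L^2(\nu)$, and
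\[
B^2:=\sum_j\beta_j^2\log(ej)<\infty .
\]
\end{assumption}

Part (i) is a Bessel inequality in $u$. It does not restrict the law of $X$. We take $\F$ to consist of the functions
\begin{equation}\label{eq:F1}
x\mapsto\int a(u)\sum_jb_j\phi_j(x,u)\,\nu(du),\qquad \int a^2d\nu\le1,\quad \sum_jb_j^2\log(ej)\le1,
\end{equation}
with $b$ finitely supported. These are indexed by the rank one operators $a\otimes b$, so the penalty in \eqref{eq:riesz} is a squared weighted trace norm.

\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{as:m} and~\ref{as:bessel} hold. Use the class \eqref{eq:F1} and $\lambda=1/n$. Then for a universal constant $C$ and all $n$,
\[
\int\E_u[(\hat\theta-\theta_u)^2]\,\nu(du)\le \frac{C\,\E[M(X)^2+\alpha_0(X)^2]\,(\sigma^2+B^2)}{n}.
\]
\end{theorem}

The examples describe a function of covariates $z$. For the average treatment effect one uses a copy of the $\phi_j$ in each arm, which changes only constants.

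\begin{example}[Dense Linear Models]\label{ex:signs}
Let $\phi_j(z,u)=u_jf_j(z)$, $j\le p$, where $|f_j|\le1$ and the $u_j$ are independent uniform signs. The penalty is a squared weighted $\ell_1$ norm, so the weights are close to those of Zubizarreta (2015), Athey et al.\ (2018) and Chernozhukov, Newey and Singh (2022). Here $B^2\le|\beta|^2\log(ep)$. No sparsity or eigenvalue condition is used.
\end{example}

\begin{example}[Shifts]\label{ex:shift}
Let $\gamma_u(z)=g(z+u)$, where $g$ is bounded and periodic and $u$ is uniform on $[0,1]^t$. Take $\phi_j(z,u)=e_j(z+u)$, where $e_j$ is the real trigonometric orthonormal basis ordered by frequency. Then $B<\infty$ when the Fourier coefficients of $g$ satisfy $\sum_k|\hat g_k|^2\log(2+|k|)<\infty$. This is weaker than any positive Sobolev smoothness.
\end{example}

\begin{example}[Forests]
Let $z\in\{-1,1\}^p$ and $\gamma_u(z)=g(u_1z_1,\ldots,u_pz_p)$, with independent uniform signs $u_j$ and $|g|\le1$. Take for $\phi_j$ the products $\prod_{i\in S}u_iz_i$, ordered by $|S|$. Any average of trees of depth $k$ is a polynomial of degree at most $k$, so $B^2\le1+k\log(p+1)$. The bound is linear in the depth, while the number of leaves is exponential in it. For completely arbitrary $g$ with $|g|\le1$ we have $B^2\le1+p\log2$, although there are $2^p$ cells.
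\end{example}

\section{Large Sample Inference for Unknown Smooth Deformations}\label{sec:smooth}

We now drop both the measure $\nu$ and knowledge of the family. The next assumption adds mean square continuity and boundedness conditions like those in Chernozhukov et al.\ (2021).

\begin{assumption}\label{as:bounded}
$\mathcal X=[0,1]^d$, the functions $M$ and $\alpha_0$ are bounded, and $\E[m(X,f)^2]\le C\|f\|^2$ for some $C$ and all bounded measurable $f$.
\end{assumption}

For regressors in the cube, this holds in Example~\ref{ex:ate} when $\pi_0$ is bounded away from zero and one, and in Example~\ref{ex:policy} when $\alpha_0$ is bounded. The regressors need not have a density.

\begin{assumption}\label{as:smooth}
$U\subset\R^q$ is open and $\gamma_u(x)=g(\Phi(x,u))$. The function $g:\R^t\to\R$ is locally H\"older of order $s>0$. The map $\Phi:\R^d\times U\to\R^t$ is infinitely differentiable, and $\partial_u\Phi(x,u)$ has rank $t$ for all $x\in[0,1]^d$ and $u\in U$.
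\end{assumption}

Shifts and affine maps satisfy the rank condition. So does any neural net $\Phi$ with smooth activations whose weights $u$ include the output intercepts. Every H\"older regression is a member of such a family.

\subsection{Estimation}

We build $\F$ from a countable list of matrix valued functions $A_\ell(x)$, each with a cost $c_\ell\ge2$. The list has two kinds of members.

\begin{enumerate}
\item The $1\times1$ matrices $\cos(2\pi k'x/3)$ and $\sin(2\pi k'x/3)$, $k\in\Z^d$, with cost $C_d+(d+1)\log(1+|k|)$.
\item One matrix for each tuple $(q,t,K,L,\Psi)$. Here $q,t,K,L$ are positive integers, and $\Psi:\R^{d+q}\to\R^t$ is a trigonometric polynomial of period $5$ with rational coefficients. The entries are
\begin{equation}\label{eq:block}
L^{-q/2}\,e_j(\Psi(x,v)).
\end{equation}
Rows are indexed by $v\in\{1/L,\ldots,1\}^q$. Columns are indexed by the real orthonormal trigonometric functions $e_j$ on $\R^t$ of period one and degree at most $K$ in each variable. If the supremum over $x\in[0,1]^d$ of the operator norm exceeds one, we divide by it. The cost is $3$, plus the logarithm of the number of entries, plus the length of a binary string that lists the tuple. Integers are written in base two, with a fixed scheme for separators.
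\end{enumerate}

There are at most $2^i$ strings of length $i$. So if $J_\ell$ is the number of entries of $A_\ell$, we can fix $C_d$ such that
\begin{equation}\label{eq:kraft}
\sup_x\|A_\ell(x)\|\le1,\qquad \sum_\ell J_\ell\,e^{-c_\ell}\le1 .
\end{equation}
We use \eqref{eq:est} with
\begin{equation}\label{eq:F2}
\F=\{x\mapsto c_\ell^{-5}\,a'A_\ell(x)b:\ |a|\le1,\ |b|\le1,\ \ell\ge1\},\qquad \lambda=\frac1{n(\log n)^6}.
\end{equation}
Before computing the estimator, we reduce $n$ to the largest integer of the form $\lceil e^{\sqrt l}\rceil$, $l=1,2,\ldots$, that does not exceed it. This discards a vanishing fraction of the data and lets one exceptional set serve all sample sizes. The resulting estimator depends only on $m$ and $d$.

A regression learner is needed only for the standard error. Split the sample into a fixed number of folds, let $\tilde\gamma_i$ be trained on the folds that exclude observation $i$, and put
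\[
\hat V=\frac1n\sum_{i=1}^n\big[m(X_i,\tilde\gamma_i)+\hat\omega_i\{Y_i-\tilde\gamma_i(X_i)\}-\hat\theta\big]^2 .
\]

\subsection{Efficiency Outside a Set of Small Dimension}

The efficient influence function in the nonparametric model is
\[
\psi_u(X,Y)=m(X,\gamma_u)-\theta_u+\alpha_0(X)\{Y-\gamma_u(X)\},\qquad V_u=\E_u[\psi_u^2].
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:m}, \ref{as:bounded} and~\ref{as:smooth} hold, and let $\hat\theta$ be the estimator of this section. There is a Borel set $\mathcal E\subset U$ of Hausdorff dimension at most $\max(q-2s,0)$, which is empty if $s>q/2$, such that for every $u\notin\mathcal E$, under $P_u$,
\[
\sqrt n(\hat\theta-\theta_u)=\frac1{\sqrt n}\sum_{i=1}^n\psi_u(X_i,Y_i)+o_p(1)\overset{d}{\to}N(0,V_u).
\]
If in addition the learners $\tilde\gamma_i$ are uniformly bounded and $\|\tilde\gamma_i-\gamma_u\|\overset{p}{\to}0$, then $\hat V\overset{p}{\to}V_u$.
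\end{theorem}

In particular $\mathcal E$ has Lebesgue measure zero for every $s>0$. Outside it, the usual Wald interval has correct asymptotic coverage whenever $V_u>0$ and the learner is bounded and consistent, at any rate.

\begin{remark}
The bias is linear in the regression. So the same proof covers a finite sum of terms that satisfy Assumption~\ref{as:smooth}, with $s$ the least of their exponents. By \eqref{eq:smoothbal} below, one may also add any function in $C^{d+1}(\R^d)$, even one that depends on $u$ and on the law of $X$.
\end{remark}

\begin{remark}
The convergence is pointwise in $u$. The theorem says nothing about an application in which treatment tracks the finest oscillations of the regression, so that $u\in\mathcal E$. It is also a statistical result only: the program \eqref{eq:est} is convex, but the list in \eqref{eq:F2} is too large for practical computation.
\end{remark}

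\begin{remark}
Assumption~\ref{as:m} excludes average derivatives, and we do not treat generalized regressions. Linearity matters. For $\E[\gamma(X)^2]$ with $X$ uniform on a torus, the statistician can shift the regressors at random without changing the parameter. Averaging over shifts then cannot improve the minimax risk of a shift invariant class.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use a simple case of Example~\ref{ex:ate}. The covariates $Z$ are uniform on $[0,1]^t$ and $Y\in\{-1,1\}$. The functions $\pi_0$ and $g$ are continuous with period one in each variable, and
\begin{equation}\label{eq:model}
\tfrac14\le\pi_0\le\tfrac34,\qquad |g|\le\tfrac12,\qquad \gamma_u(D,Z)=D\,g(Z+u).
\end{equation}
The average treatment effect is $\theta=\int g$ for every $u$. The estimators may use all of this information, including the law of $Z$ and the fact that the family consists of shifts.

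\begin{theorem}\label{thm:log}
Let $t=1$, and let $w_k\ge1$, $k\ge0$, satisfy $w_k/\log k\to0$. For every sequence of estimators $\hat\theta_n$ there are $\pi_0$ and $g$ as in \eqref{eq:model}, with $\sum_kw_{|k|}|\hat g_k|^2<\infty$, such that
\[
\limsup_{n\to\infty}\ n\int_0^1\E_u[(\hat\theta_n-\theta)^2]\,du=\infty .
\]
\end{theorem}

By Example~\ref{ex:shift}, the same quantity is finite for our estimator when $w_k=\log(e+k)$.

\begin{theorem}\label{thm:dim}
Let $0<s<t/2$. For every sequence of estimators $\hat\theta_n$ there are $\pi_0$ and $g$ as in \eqref{eq:model}, with $g$ H\"older of order $s$, such that
\[
\{u\in[0,1]^t:\ \sqrt n(\hat\theta_n-\theta)\text{ is not bounded in probability under }P_u\}
\]
has Hausdorff dimension at least $t-2s$.
\end{theorem}

This model satisfies Assumptions~\ref{as:m}, \ref{as:bounded} and~\ref{as:smooth} with $q=t$. To see the last, take $U=(-1,2)^t$ and $\Phi=Z+u+(10D,0,\ldots,0)$. Multiply $g$ by a smooth function of its first argument that vanishes below $3$ and equals one above $9$. Hence the dimension in Theorem~\ref{thm:main} is the best possible. We do not know the optimal dimension when $\alpha_0$ is also assumed to be smooth.

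\appendix
\section{Proofs}

Throughout, $C$ denotes a constant that may change from line to line. We write $\zeta_i$ for independent uniform signs, and $\xi(x,f)=m(x,f)-\alpha_0(x)f(x)$. Thus $\E[\xi(X,f)]=0$, and the weights $\alpha_0(X_i)$ have imbalance $\En[\xi(X,\cdot)]$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let
\[
\mathcal L(\omega,\alpha)=\|\omega\|_n^2+2\iota_\omega(\alpha)-\lambda\|\alpha\|_\F^2=\|\omega-\alpha\|_n^2-Q(\alpha).
\]
Its supremum over $\alpha$ is the objective in \eqref{eq:est}, and its minimum over $\omega$ is $-Q(\alpha)$. It is concave in $\alpha$, and it is convex and continuous with compact sublevel sets in $\omega$. By the minimax theorem, $\sup_\alpha\mathcal L(\hat\omega,\alpha)=-\inf Q$, which gives the claim.
\end{proof}

\subsection{Random Sums of Operators}

We use three facts.

(F1) Let $T_i$ be operators between Hilbert spaces, each of rank at most $J$. For $p\ge\max(2,\log J)$,
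\[
\Big(\E\Big\|\sum_i\zeta_iT_i\Big\|^p\Big)^{1/p}\le C\sqrt p\,\Big(\sum_i\|T_i\|^2\Big)^{1/2}.
\]
Indeed, the noncommutative Khintchine inequality (Lust-Piquard, 1986; Lust-Piquard and Pisier, 1991) bounds $(\E\|\sum_i\zeta_iT_i\|_{S_p}^p)^{1/p}$ by $C\sqrt p$ times the larger of the Schatten $p$-norms of $(\sum_iT_i^*T_i)^{1/2}$ and $(\sum_iT_iT_i^*)^{1/2}$. By the triangle inequality in $S_{p/2}$, both are at most $(\sum_i\|T_i\|_{S_p}^2)^{1/2}$. Finally $\|T_i\|_{S_p}\le J^{1/p}\|T_i\|\le e\|T_i\|$.

(F2) For vectors $a_{ik}$ in a finite dimensional space, convex $G$, and an independent copy $\zeta'$ of $\zeta$,
\[
\E G\Big(\sum_{i\ne k}\zeta_i\zeta_ka_{ik}\Big)\le\E G\Big(4\sum_{i,k}\zeta_i\zeta_k'a_{ik}\Big).
\]
This is the decoupling inequality in Foucart and Rauhut (2013, Theorem 8.11).

(F3) Suppose $W_l\ge0$, $\E W_l^{p_l}\le1$, $p_l\ge2$ and $\sum_le^{-p_l}\le1$. Then $\E\sup_lW_l\le2e$. This holds because $\Pr(\sup_lW_l>y)\le\sum_ly^{-p_l}\le(e/y)^2$ for $y\ge e$.

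\begin{lemma}\label{lem:weyl}
Let $T_1,\ldots,T_n$ be bounded operators from $\ell_2$ to a Hilbert space, and let $S=\sum_i\zeta_iT_i$. For a universal $C$,
\[
\E\sup\Big\{\|Sb\|^2:\sum_jb_j^2\log(ej)\le1\Big\}\le C\sum_i\|T_i\|^2 .
\]
\end{lemma}

\begin{proof}
By monotone convergence we may restrict $b$ to finitely many coordinates. By scaling, assume $\sum_i\|T_i\|^2=1$. For $l\ge1$ let $\Pi_l$ project on the coordinates with $2^{l-1}\le\log(ej)<2^l$. It has rank at most $\exp(2^l)$. Put $S_l=S\Pi_l$ and $y_l=2^{(l-1)/2}|\Pi_lb|$, so that $\sum_ly_l^2\le1$. Then
\[
\|Sb\|^2\le2\sum_{h\ge0}\sum_l\|S_l^*S_{l+h}\|\,2^{1-l-h/2}y_ly_{l+h}
\le4\sum_{h\ge0}2^{-h/2}\sup_l2^{-l}\|S_l^*S_{l+h}\| .
\]
Fix $l,h$ and let $p=2^l$. The terms of $S_l^*S_{l+h}$ with equal indices have a sum of norm at most one. By (F2), the $L^p$ norm of the other terms is at most four times that of $\sum_k\zeta'_kS_l^*T_k\Pi_{l+h}$. Each operator $S_l^*T_k\Pi_{l+h}$ has rank at most $e^p$, whatever the value of $h$. Apply (F1) given $\zeta$, and then apply it to $S_l$:
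\[
\big(\E\|S_l^*S_{l+h}\|^p\big)^{1/p}\le1+C\sqrt p\,\big(\E\|S_l\|^p\big)^{1/p}\le C2^l .
\]
Now (F3) gives $\E\sup_l2^{-l}\|S_l^*S_{l+h}\|\le C$ for every $h$. Sum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $v=\E[M(X)^2+\alpha_0(X)^2]$. Define $T_i:\ell_2\to L^2(\nu)$ by
\[
(T_ib)(u)=\xi\Big(X_i,\sum_jb_j\phi_j(\cdot,u)\Big).
\]
Assumption~\ref{as:bessel}(i) and Minkowski's integral inequality give $\|T_i\|\le M(X_i)+|\alpha_0(X_i)|$. For $f$ as in \eqref{eq:F1}, Fubini's theorem gives $\xi(X_i,f)=\langle a,T_ib\rangle$. Symmetrization and Lemma~\ref{lem:weyl}, applied given the $X_i$, yield $\E\sup_{f\in\F}|\En\xi(X,f)|^2\le Cv/n$. Comparing $\hat\omega$ with the weights $\alpha_0(X_i)$ in \eqref{eq:est}, we get
\[
\E\big[\|\hat\omega\|_n^2+nN(\hat\iota)^2\big]\le Cv .
\]

Consider the three terms of \eqref{eq:error}. The weights depend only on the $X_i$, so the first has second moment at most $\sigma^2\E\|\hat\omega\|_n^2/n$. The second has integrated second moment at most $n^{-1}\E\int m(X,\gamma_u)^2d\nu\le vB^2/n$, again by Minkowski's inequality. For the third, taking the supremum over $a$ in \eqref{eq:F1} gives
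\[
\int\hat\iota(\gamma_u)^2\,\nu(du)\le B^2N(\hat\iota)^2
\]
when $\beta$ is finitely supported. This extends to all $\beta$, because the series for $\gamma_u(x)$ converges in $L^2(\nu)$ uniformly in $x$ and $\hat\iota$ has finite total variation. The law of $\hat\iota$ does not depend on $u$, so we may take expectations and exchange the integrals. Adding the three bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection $\F$ is the class \eqref{eq:F2}. The first lemma shows that a small correction of $\alpha_0$ has imbalance of smaller order than $n^{-1/2}$.

\begin{lemma}\label{lem:oracle}
Under Assumptions~\ref{as:m} and~\ref{as:bounded} there are weights $\omega^*$ with $\|\omega^*-\alpha_0\|_n=o_p(1)$ and $N(\iota_{\omega^*})=O_p(n^{-1/2}(\log n)^{-4})$.
\end{lemma}

\begin{proof}
For $H\ge1$, let $\F_H$ be the part of $\F$ with $c_\ell>H$, so that $\F_1=\F$. Let $\kappa_1,\ldots,\kappa_n$ be any signed measures with total variation at most $C$. Applied entrywise they give $\|\kappa_i(A_\ell)\|\le C$. By \eqref{eq:kraft}, we can use (F1) with $p=c_\ell$, followed by (F3). This gives $\E\sup_\ell c_\ell^{-1/2}\|\sum_i\zeta_i\kappa_i(A_\ell)\|\le C\sqrt n$, and therefore
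\begin{equation}\label{eq:rad}
\E\sup_{f\in\F_H}\Big|\sum_i\zeta_i\kappa_i(f)\Big|\le C\sqrt n\,H^{-4}.
\end{equation}
Let $\mathbb G$ be the centered Gaussian process with covariance $\E[f(X)\tilde f(X)]$. In \eqref{eq:rad} take $\kappa_i$ to be the point mass at $X_i$, fix $H$ and let $n\to\infty$. The central limit theorem on finite subsets of $\F_H$ and Fatou's lemma give
\begin{equation}\label{eq:gauss}
\E\sup_{f\in\F_H}\mathbb G(f)\le CH^{-4}.
\end{equation}

Now set $H=(\log n)/20$ and $\tau=n^{-1/4}$, with $n$ large. Let the vector $h(x)$ list the entries of all $A_\ell$ with $c_\ell\le H$. Its coordinates are bounded by one, and by \eqref{eq:kraft} its length is $J\le n^{1/20}$. Put
\[
\Sigma=\E[hh'],\quad \Omega=\E[\xi(X,h)\xi(X,h)'],\quad z=\En[\xi(X,h)],\quad \rho=(\Sigma+\tau I)^{-1}z,
\]
and $\omega_i^*=\alpha_0(X_i)+\rho'h(X_i)$. Assumption~\ref{as:bounded} gives $\Omega\preceq C\Sigma$, so
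\[
\E|\rho|^2=n^{-1}\tr\{(\Sigma+\tau I)^{-2}\Omega\}\le CJ/(n\tau).
\]
Hence $|\rho|=O_p(n^{-7/20})$ and $\|\omega^*-\alpha_0\|_n\le\sqrt J|\rho|=o_p(1)$. With $v_f=(\Sigma+\tau I)^{-1}\E[hf]$,
\begin{equation}\label{eq:three}
\iota_{\omega^*}(f)=\En[\xi(X,f)]-z'v_f-\rho'(\En-\E)[hf].
\end{equation}

By symmetrization and \eqref{eq:rad} with $H=1$, each coordinate of $(\En-\E)[hf]$ has expected supremum over $\F$ at most $Cn^{-1/2}$. So the last term of \eqref{eq:three} is $O_p(|\rho|Jn^{-1/2})=O_p(n^{-4/5})$, uniformly over $\F$.

If $f$ comes from a matrix with $c_\ell\le H$, then $f=h'a$ with $|a|\le1$. The first two terms of \eqref{eq:three} then sum to $\tau\rho'a$, which is $O_p(n^{-3/5})$ uniformly.

Over $\F_H$, the first term is $O_p(n^{-1/2}H^{-4})$ uniformly, by symmetrization and \eqref{eq:rad}. For the second, symmetrize with independent standard normal variables $G_i$:
\[
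\E\sup_{f\in\F_H}|z'v_f|\le Cn^{-1/2}\,\E\sup_{f\in\F_H}n^{-1/2}\sum_iG_i\,\xi(X_i,h)'v_f .
\]
Let $\hat\Omega$ be the sample version of $\Omega$. Then $\hat\Omega\preceq\Xi(\Sigma+\tau I)$ with $\Xi=C+\|\hat\Omega-\Omega\|/\tau$, and $\E\Xi\le C+CJ/(\tau\sqrt n)\le C$. Also $v_f$ is linear in $f$, and $v_f'(\Sigma+\tau I)v_f\le\|f\|^2$. Given the data, the Gaussian process in the last display therefore has increment variances at most $\Xi\|f-\tilde f\|^2$. The Sudakov--Fernique inequality and \eqref{eq:gauss} bound its expected supremum by $C\sqrt\Xi\,H^{-4}$. So the second term is also $O_p(n^{-1/2}H^{-4})$.
\end{proof}

The second lemma is deterministic. It converts balance over $\F$ into smoothness of the bias as a function of $u$. We first localize. Countably many small cubes cover $U$, and Hausdorff dimension is stable under countable unions and invertible affine maps. So we may assume $[-2,3]^q\subset U$ and consider only $u\in U_0=[1/4,3/4]^q$. Fix a smooth $\chi$, compactly supported in $(0,1)^q$, that equals one on $U_0$.

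The image under $\Phi$ of $[-1,2]^{d+q}$ is bounded. After rescaling $\Phi$ and cutting off $g$ away from this image, we may assume that $g$ has period one. By Jackson's theorem, $g=\sum_Kg_K$ uniformly, where $K$ runs over $1,2,4,\ldots$ and $g_K$ is a trigonometric polynomial of degree at most $K$ with $\|g_K\|_\infty\le CK^{-s}$. By Bernstein's inequality, its derivatives of order $p$ are bounded by $C_pK^{p-s}$.

\begin{lemma}\label{lem:sobolev}
Let $0<r<s$. For a finite signed measure $\iota$ on $[0,1]^d$, put $R_K(u)=\iota(g_K(\Phi(\cdot,u)))$. Then the $L^2$ Sobolev norms satisfy
\[
\sum_K\|\chi R_K\|_{H^r(\R^q)}\le C\,N(\iota),
\]
where $C$ does not depend on $\iota$.
\end{lemma}

\begin{proof}
\emph{Step 1: smooth functions.} Let $f\in C^{d+1}([-1,2]^d)$. Multiply it by a fixed cutoff that equals one on $[0,1]^d$, and expand in a Fourier series of period $3$. The coefficients are at most $C\|f\|_{C^{d+1}}(1+|k|)^{-d-1}$. The first kind of member of the list bounds $\iota$ on frequency $k$ by $C\log^5(2+|k|)N(\iota)$. Summing over $k$,
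\begin{equation}\label{eq:smoothbal}
|\iota(f)|\le C\|f\|_{C^{d+1}([-1,2]^d)}\,N(\iota).
\end{equation}
Applying this to the derivatives in $u$ of $g_K(\Phi(\cdot,u))$ gives, for each integer $p$,
\begin{equation}\label{eq:high}
\|\chi R_K\|_{H^p}\le C_pK^{p+d+1}N(\iota).
\end{equation}

\emph{Step 2: a member of the list that is close to $\Phi$.} Fix $\varepsilon>0$ and let $L=K^{d+t+2}$. Multiply $\Phi$ by a cutoff that equals one on $[-1,2]^{d+q}$ and is supported in $(-2,3)^{d+q}$. The Fourier coefficients of the product, with period $5$, decay faster than any power. Truncate the series at degree $K^{\varepsilon'}$, for a small $\varepsilon'>0$, and round each coefficient to $O(\log 2K)$ binary digits. This gives $\Psi$ with
\[
\|\Psi-\Phi\|_{C^{d+1}([-1,2]^{d+q})}\le C/L .
\]
The tuple $(q,t,K,L,\Psi)$ has cost $c=O(K^{\varepsilon'(d+q)}\log2K)$. We choose $\varepsilon'$ so that $c^5\le CK^\varepsilon$.

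Let $A(x)$ be its matrix \eqref{eq:block}, before normalization. We claim $\sup_x\|A(x)\|\le C$. For $u\in(0,1]^q$, let $v(u)$ be $u$ rounded up to the grid. If $f=\sum_jb_je_j$ has degree at most $K$, then its gradient is bounded by $CK^{1+t/2}|b|\le CL|b|$. Hence
\[
|A(x)b|^2=\int_{[0,1]^q}f(\Psi(x,v(u)))^2du\le2\int_{[0,1]^q}f(\Phi(x,u))^2du+C|b|^2 .
\]
By the rank condition, the inverse function theorem and compactness, the image of Lebesgue measure on $[0,1]^q$ under $\Phi(x,\cdot)$ has a density that is bounded uniformly in $x\in[0,1]^d$. Its support lies in a fixed bounded set. So the last integral is at most $C|b|^2$, which proves the claim. It follows from \eqref{eq:F2} that $\|\iota(A)\|\le CK^\varepsilon N(\iota)$.

\emph{Step 3: the $L^2$ bound.} Let $b$ be the coefficient vector of $g_K$, so that $|b|\le CK^{-s}$. Put $\tilde R_K(u)=\iota(g_K(\Psi(\cdot,v(u))))$. Then
\[
\|\tilde R_K\|_{L^2([0,1]^q)}=|\iota(A)b|\le CK^{\varepsilon-s}N(\iota).
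\]
By the chain rule, $g_K(\Phi(\cdot,u))-g_K(\Psi(\cdot,v(u)))$ has $C^{d+1}$ norm at most $CK^{d+2-s}/L\le CK^{-s}$. So \eqref{eq:smoothbal} gives $|R_K-\tilde R_K|\le CK^{-s}N(\iota)$, and
\begin{equation}\label{eq:low}
\|\chi R_K\|_{L^2}\le CK^{\varepsilon-s}N(\iota).
\end{equation}

\emph{Step 4: interpolation.} For $p>r$ we have $\|F\|_{H^r}\le\|F\|_{L^2}^{1-r/p}\|F\|_{H^p}^{r/p}$. By \eqref{eq:high} and \eqref{eq:low}, $\|\chi R_K\|_{H^r}$ is at most $CN(\iota)$ times $K$ to the power
\[
(\varepsilon-s)(1-r/p)+r(p+d+1)/p .
\]
This exponent tends to $r-s<0$ as $\varepsilon\to0$ and $p\to\infty$. Choose $\varepsilon$ and $p$ to make it negative, and sum over the powers of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_l=\lceil e^{\sqrt l}\rceil$. Since $n_{l+1}/n_l\to1$, the discarded observations change the normalized sum of the $\psi_u$ by $o_p(1)$. So it suffices to argue along $n=n_l$.

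\emph{The weights.} Comparing $\hat\omega$ with the weights of Lemma~\ref{lem:oracle} gives
\begin{equation}\label{eq:obj}
\|\hat\omega\|_n^2+n(\log n)^6N(\hat\iota)^2\le\|\alpha_0\|^2+o_p(1).
\end{equation}
For a polynomial $f$, \eqref{eq:smoothbal} and \eqref{eq:obj} give $\hat\iota(f)=o_p(1)$, and so
\[
\|\hat\omega-f\|_n^2=\|\hat\omega\|_n^2-2\En[m(X,f)]+2\hat\iota(f)+\|f\|_n^2\le\|\alpha_0-f\|^2+o_p(1).
\]
Polynomials are dense in $L^2$ of any law on the cube. Hence $\|\hat\omega-\alpha_0\|_n=o_p(1)$. Given the regressors, $\sqrt n\,\En[(\hat\omega-\alpha_0)(Y-\gamma_u)]$ has mean zero and variance at most $\sigma^2\|\hat\omega-\alpha_0\|_n^2$. By \eqref{eq:error}, the expansion in the theorem therefore holds at every $u$ for which $\sqrt n\,\hat\iota(\gamma_u)=o_p(1)$.

\emph{The exceptional set.} Let $\mathcal G_l$ be the event that the left side of \eqref{eq:obj} is at most $\|\alpha_0\|^2+1$ at $n=n_l$. It depends only on the regressors, and its probability tends to one. On $\mathcal G_l$ we have $\sqrt{n_l}\,N(\hat\iota)\le Cl^{-3/2}$. Define the Borel set
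\[
\mathcal E=\Big\{u:\ \sum_l\E\big[\sqrt{n_l}\,|\hat\iota(\gamma_u)|\,1_{\mathcal G_l}\big]=\infty\Big\}.
\]
For $u\notin\mathcal E$, Markov's inequality gives $\sqrt{n_l}\,\hat\iota(\gamma_u)=o_p(1)$, as required.

Take $0<r<\min(s,q/2)$. Let $\mu$ be a probability measure on $U_0$ whose energy $I(\mu)=\iint|u-v|^{2r-q}d\mu\,d\mu$ is finite. A smooth compactly supported $F$ can be written as $k_r*G$, where $k_r(u)=|u|^{r-q}$ and $\|G\|_{L^2}\le C\|F\|_{H^r}$. Also $\|k_r*\mu\|_{L^2}^2$ is a constant multiple of $I(\mu)$. The Cauchy--Schwarz inequality gives the classical bound
\[
\int|F|\,d\mu\le\int|G|\,(k_r*\mu)\le C\,I(\mu)^{1/2}\|F\|_{H^r}.
\]
On $U_0$ we have $\hat\iota(\gamma_u)=\sum_K\chi R_K(u)$. So Lemma~\ref{lem:sobolev} gives $\int|\hat\iota(\gamma_u)|\,d\mu\le CI(\mu)^{1/2}N(\hat\iota)$. Since $\sum_ll^{-3/2}<\infty$, Tonelli's theorem shows that $\mu(\mathcal E)=0$.

By Frostman's lemma, a Borel set of Hausdorff dimension above $q-2r$ carries a probability measure with finite energy $I$ (Mattila, 1995, Chapter 8). So $\mathcal E\cap U_0$ has dimension at most $q-2r$. Now let $r$ increase to $\min(s,q/2)$. If $s>q/2$, take $r\in(q/2,s)$ instead. Sobolev embedding and Lemma~\ref{lem:sobolev} then give $\sup_{U_0}|\hat\iota(\gamma_u)|\le CN(\hat\iota)$, so $\mathcal E\cap U_0$ is empty.

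\emph{The variance.} The $i$th term squared in $\hat V$ differs from $\psi_u(X_i,Y_i)$ by
\[
m(X_i,\tilde\gamma_i-\gamma_u)+\{\hat\omega_i-\alpha_0(X_i)\}\{Y_i-\gamma_u(X_i)\}-\hat\omega_i(\tilde\gamma_i-\gamma_u)(X_i)-(\hat\theta-\theta_u).
\]
Each of the four parts has empirical norm $o_p(1)$. For the first, condition on the training folds and use mean square continuity. For the second, condition on the regressors. The third has norm at most $C\|\hat\omega-\alpha_0\|_n+C\|\tilde\gamma-\gamma_u\|_n$. The fourth was treated above. The law of large numbers gives $\hat V\overset{p}{\to}V_u$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

Both proofs draw the functions at random, in the form
\[
\pi_0=\frac12\prod_{l\ge1}(1+a_l),\qquad g=\sum_{l\ge1}g_l,
\]
with the pairs $(a_l,g_l)$ independent across $l$. Every realization satisfies the conditions of the theorem. Level $l$ is matched to a sample size $n_l\to\infty$. When studying it we condition on all other levels, and write $\pi_0=\bar\pi(1+a_l)$ and $g=\bar g+g_l$. Given $Z_i$, the probability of the observed pair $(D_i,Y_i)$ is
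\begin{equation}\label{eq:lik}
p_i=\begin{cases}\tfrac12\,\pi_0(Z_i)\{1+Y_i\,g(Z_i+u)\},&D_i=1,\\[2pt] \tfrac12\{1-\pi_0(Z_i)\},&D_i=0.\end{cases}
\end{equation}
It is at least $1/16$. We will find $y_l\to\infty$ and $c_0>0$ such that
\begin{equation}\label{eq:goal}
\mathsf e_l(u):=P_u\big(\sqrt{n_l}\,|\hat\theta_{n_l}-\theta|\ge y_l\big)\quad\text{has prior mean at least }c_0
\end{equation}
for all large $l$, uniformly over the relevant $u$. Recall that a test between two equally likely hypotheses errs with probability at least half of one minus their total variation distance.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
At level $l$ write $n=n_l$ and set
\[
K=100^n,\quad \bar w=\max_{k\le2K}w_k,\quad A=2^{-l}/8,\quad A'=2^{-l}/(4\sqrt{\bar w}),\quad \Delta=AA'/2 .
\]
Since $\bar w=o(n)$, we can choose $n_l$ strictly increasing so that $y_l=\sqrt{n_l}\,\Delta/2\to\infty$. Independently draw $k$ uniformly from $\{K+1,\ldots,2K\}$, two uniform phases $\varphi,\varphi'$, and a uniform sign $\eta$. Put
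\[
a_l(z)=A\cos(2\pi kz+\varphi),\qquad g_l(z)=\eta\Delta/2+A'\cos(2\pi kz+\varphi').
\]
The bounds in \eqref{eq:model} hold. The frequencies differ across levels and $\sum_l\bar wA'^2<\infty$, so the condition on $\hat g_k$ holds too. Also $\theta=\int\bar g+\eta\Delta/2$.

Fix $u$. The relative phase $\vartheta=\varphi'+2\pi ku-\varphi$ is uniform modulo $2\pi$ and independent of $(k,\varphi,\eta)$. Condition on $(\eta,\vartheta,\varphi)$. Then $p_i$ is a trigonometric polynomial of degree at most two in the angle $2\pi kZ_i+\varphi$. Its coefficients do not depend on $k$, and their moduli are bounded by constants with sum at most $2$.

Expand $\prod_ip_i$ and average over $k$. Each nonconstant term contains a factor $K^{-1}\sum_k\exp(2\pi\mathrm ik\sum_ij_iZ_i)$, for a nonzero integer vector $(j_i)$. This factor has second absolute moment $1/K$, because $\sum_ij_iZ_i$ is uniform modulo one. Summing over the $4^n$ values of $(D_i,Y_i)_{i\le n}$, the nonconstant terms contribute at most $8^nK^{-1/2}\to0$ in total variation.

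The constant term is the likelihood \eqref{eq:lik} with propensity score $\bar\pi$ and with $g$ replaced by $\bar g+\eta\Delta/2+\Delta\cos\vartheta$. For either value of $\eta$, the variable $\eta\Delta/2+\Delta\cos\vartheta$ has density at least $1/(\pi\Delta)$ on $(-\Delta/2,\Delta/2)$. So the laws of the data given $\eta=1$ and given $\eta=-1$ are within $1-1/\pi+o(1)$ in total variation. This proves \eqref{eq:goal} with $c_0=1/7$.

By the reverse Fatou lemma, some realization has $\limsup_l\int_0^1\mathsf e_l(u)\,du>0$. For that realization, $n_l\int_0^1\E_u[(\hat\theta_{n_l}-\theta)^2]du\ge y_l^2\int_0^1\mathsf e_l(u)\,du$ is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The idea is to correlate the propensity score weakly with many shifts of the regression at once.

\emph{Step 1: scales.} Let $K_0=1$, and let $K_1<K_2<\cdots$ be powers of two. At level $l$ write $K=K_l$ and $\Lambda=\log K$. Let $L=L_l$ be the largest power of two with $L^t\le K^{t-2s}\Lambda^{-16}$, and set
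\[
n=\lceil K^t\Lambda^{-4}\rceil,\quad A=\Lambda^{-2},\quad A'=K^{-s}\Lambda^{-2},\quad \delta=L^{-t/2}\Lambda^{-1},\quad \Delta=AA'\delta .
\]
Then $\Lambda^2\le n\Delta^2\le C\Lambda^2$. We let $K_l$ grow so fast that $L_l\ge16K_{l-1}$, that $\log K_{l-1}/\log K_l\to0$, and that $\sum_l1/\log K_l$ is below a small constant.

\emph{Step 2: a measure on shifts.} Let $v_l$ be independent and uniform on $L_l^{-1}\Z^t\cap[0,(16K_{l-1})^{-1})^t$, and let $\mu$ be the law of $\sum_lv_l$. For every $l$, each $u$ in the support of $\mu$ is within $1/(8K_l)$, in the maximum norm, of the point $v_1+\cdots+v_l\in L_l^{-1}\Z^t$. Each possible value of this point has probability
\[
\mu_l=\prod_{i\le l}(16K_{i-1}/L_i)^t\le K_l^{-(t-2s)+o(1)} .
\]
A ball of radius $\varrho\in[1/K_l,1/K_{l-1})$ therefore has measure at most
\[
C\max\{1,(\varrho L_l)^t\}\mu_l\le C\max\{\mu_l,\ (\varrho K_{l-1})^t\mu_{l-1}\}\le C_a\varrho^a
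\]
for each $0<a<t-2s$. By the mass distribution principle, every set of positive $\mu$ measure has Hausdorff dimension at least $t-2s$.

\emph{Step 3: the prior at level $l$.} Consider the grids $\mathcal W=(K^{-1}\Z/\Z)^t$ and $\mathcal V=(L^{-1}\Z/\Z)^t\subset\mathcal W$. Draw independent uniform signs $\eta$ and $\tau_v$, $v\in\mathcal V$. Let $T$ be the matrix indexed by $\mathcal W$ with $T_{w,w+v}=\tau_v$ for $v\in\mathcal V$, and zeros elsewhere. Given the signs, draw jointly Gaussian vectors $\mathsf x,\mathsf y\in\R^{\mathcal W}$, each standard normal. Their cross covariance is $\delta T$ if $\delta\|T\|\le1$, and zero otherwise.

Let $\varsigma$ be smooth and odd, with $\varsigma(x)=x$ for $|x|\le\Lambda$, $|\varsigma|\le2\Lambda$, $|\varsigma'|\le1$, and bounded second derivative. Fix smooth functions $b_1,b_2$ with values in $[0,1]$. The first is supported in $(-1/2,1/2)^t$ and equals one on $[-1/4,1/4]^t$. The second is supported in $[-1/8,1/8]^t$ and has $\int b_2>0$. On the torus, put
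\[
a_l(z)=\sum_{w\in\mathcal W}A\varsigma(\mathsf x_w)\,b_1(K(z-w)),\qquad
g_l(z)=\sum_{w\in\mathcal W}\{A'\varsigma(\mathsf y_w)+\eta\Delta\}\,b_2(K(z-w)).
\]
Then $\|a_l\|_\infty\le2/\Lambda$ and $\|g_l\|_{C^s}\le C/\Lambda$. So every realization satisfies \eqref{eq:model}, and $g$ is H\"older of order $s$. The average of $A'\varsigma(\mathsf y_w)$ over $w$ has mean zero and standard deviation at most $A'K^{-t/2}=o(\Delta)$. Hence, given the signs,
\begin{equation}\label{eq:sep}
\theta=\int\bar g+\{\eta+o_p(1)\}\Delta\int b_2 .
\end{equation}

\emph{Step 4: two indistinguishable hypotheses.} Fix $u$ in the support of $\mu$, and let $v\in\mathcal V$ be within $1/(8K)$ of it. Let $w_i\in\mathcal W$ be the grid point nearest to $Z_i$. If $b_2(K(Z_i+u-w))\ne0$, then $w=w_i+v$ and $b_1(K(Z_i-w_i))=1$. So $p_i$ depends on level $l$ only through $\mathsf x_{w_i}$, $\mathsf y_{w_i+v}$ and $\eta$. Write $\partial_{\mathsf x},\partial_{\mathsf y},\partial_\eta$ for its derivatives in these three variables.

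Let $T^\circ$ be $T$ with $\tau_v$ replaced by zero. It is a convolution matrix with at most $L^t$ distinct eigenvalues. Each is a sum of fewer than $L^t$ independent signs multiplied by complex numbers of modulus one. By Hoeffding's inequality, $\delta(\|T^\circ\|+1)\le1$ with probability at least $1-4L^te^{-\Lambda^2/C}\to1$. Condition on signs $(\tau_{v'})_{v'\ne v}$ for which this holds.

For $r\in[-1,1]$ let $\mathsf P_r$ be the law of the data, mixed over $(\mathsf x,\mathsf y)$, when $\tau_v=r$ and $\eta=-r$. All of these covariances are valid. For a centered Gaussian vector whose covariance $(C_{jk})$ is affine in $r$, and a function $F$ with bounded derivatives up to order two, the Gaussian interpolation formula states that $\frac d{dr}\E F=\frac12\sum_{j,k}\frac{dC_{jk}}{dr}\E[\partial_j\partial_kF]$. It gives
\[
\frac d{dr}\E\prod_ip_i=\E\Big[\Big(\prod_ip_i\Big)\Big\{\delta\sum_{i\ne k:\,w_i=w_k}\frac{\partial_{\mathsf x}p_i}{p_i}\,\frac{\partial_{\mathsf y}p_k}{p_k}+\sum_i\frac{\delta\,\partial_{\mathsf x}\partial_{\mathsf y}p_i-\partial_\eta p_i}{p_i}\Big\}\Big],
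\]
where the expectation is over $(\mathsf x,\mathsf y)$. So the $L^1$ norm of $d\mathsf P_r/dr$ is at most the mean absolute value of the expression in braces, under the joint law of $(\mathsf x,\mathsf y)$ and the data.

Given $(\mathsf x,\mathsf y)$ and the $Z_i$, the ratios in braces have mean zero and are independent across observations. We have $|\partial_{\mathsf x}p_i|/p_i\le CA$ and $|\partial_{\mathsf y}p_i|/p_i\le CA'$, and the expected number of pairs with $w_i=w_k$ is at most $n^2K^{-t}$. So the first sum, including the factor $\delta$, has second moment at most $C\Delta^2n^2K^{-t}\le C\Lambda^{-2}$.

In the second sum the leading terms cancel. Indeed, by \eqref{eq:lik},
\[
|\delta\,\partial_{\mathsf x}\partial_{\mathsf y}p_i-\partial_\eta p_i|\le C\Delta\,\big|\varsigma'(\mathsf x_{w_i})\varsigma'(\mathsf y_{w_i+v})-1-A\varsigma(\mathsf x_{w_i})\big| .
\]
So the second sum has second moment at most $Cn\Delta^2(A^2+e^{-\Lambda^2/2})\le C\Lambda^{-2}$. Integrating over $r$, we find that $\mathsf P_1$ and $\mathsf P_{-1}$ are within $C/\Lambda$ in total variation.

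\emph{Step 5: conclusion.} The event $\eta=-\tau_v$ has probability $1/2$. Given this event, the two values of $\eta$ are equally likely, and by Step 4 any test between them errs with probability at least $1/2-o(1)$. By \eqref{eq:sep}, this proves \eqref{eq:goal} on the support of $\mu$, with $c_0=1/5$ and $y_l=\frac12\sqrt{n}\,\Delta\int b_2\to\infty$.

Apply the reverse Fatou lemma to the product of the prior and $\mu$. Some realization $(\pi_0,g)$ then has $\mu\{u:\limsup_l\mathsf e_l(u)>0\}>0$. At each such $u$, $\sqrt n(\hat\theta_n-\theta)$ is not bounded in probability. By Step 2 this set has Hausdorff dimension at least $t-2s$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders. \emph{Random Structures and Algorithms} 5, 271--284.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.

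Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Besserve, M., Shajarisales, N., Sch\"olkopf, B. and Janzing, D. (2018). Group invariance principles for causal generative models. \emph{AISTATS}.

Beurling, A. (1940). Ensembles exceptionnels. \emph{Acta Math.} 72, 1--13.

Cand\`es, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. \emph{Ann. Statist.} 37, 2145--2177.

Chernozhukov, V., Newey, W. K., Quintas-Mart\'inez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90, 967--1027.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

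Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{J. Mach. Learn. Res.} 21(62), 1--54.

Landau, Z. and Russell, A. (2004). Random Cayley graphs are expanders: a simple proof of the Alon--Roichman theorem. \emph{Electron. J. Combin.} 11, R62.

Lust-Piquard, F. (1986). In\'egalit\'es de Khintchine dans $C_p$ ($1<p<\infty$). \emph{C. R. Acad. Sci. Paris} 303, 289--292.

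Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29, 241--260.

Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist. Sci.} 29, 619--639.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

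Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385--463.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 910--922.

\endgroup
\end{document}
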